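# On the smallest gap of semidefinite relaxation over intersection of low rank ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_1,\dots,A_m$ be positive semidefinite $n\times n$ matrices of rank at most $\mu$ with positive definite sum. The *gap* of this system is the supremum, over symmetric (possibly indefinite) $A$, of the ratio between the optimal value of the semidefinite relaxation of
$$x^TAx\to\max\mid x^TA_ix\le1,\ i=1,\dots,m,$$
and the true optimal value. Nemirovski, Roos and Terlaky proved that the gap is $O(\ln 2m)$ and that some systems attain this order. We give lower bounds valid for *every* system. If $\mu=\lceil n^\alpha\rceil$ with fixed $\alpha\in(0,1)$ and $m$ is unrestricted, the smallest possible gap is, up to factors depending on $\alpha$,
$$\frac{\ln n}{\ln\ln\cdots\ln n}\qquad(\lceil1/\alpha\rceil\text{ logarithms in the denominator}).$$
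For fixed $\delta\in(0,1)$, ranks up to $n^{(1-\delta)/\log^*n}$ force a gap of order at least $\ln n$, while ranks $n^{(1+\delta)/\log^*n}$ allow a gap $o(\ln n)$.

**Key words.** semidefinite relaxations – quadratic programming – small ball probabilities

## 1. Introduction

A *system of rank $\mu$* in $\mathbf R^n$ is a finite collection $\mathcal A=(A_1,\dots,A_m)$ of positive semidefinite $n\times n$ matrices of rank at most $\mu$ whose sum is positive definite. Together with a symmetric matrix $A$, it defines the problem
$$x^TAx\to\max\mid x^TA_ix\le1,\ i=1,\dots,m,\tag{P}$$
and the relaxation
$$\mathrm{Tr}(AX)\to\max\mid \mathrm{Tr}(A_iX)\le1,\ i=1,\dots,m,\ X\succeq0.\tag{SDP}$$
The *gap* $\rho(\mathcal A)$ is the least $\rho$ such that $\mathrm{Opt(SDP)}\le\rho\,\mathrm{Opt(P)}$ for all symmetric $A$. Nemirovski, Roos and Terlaky [12] proved that
$$\rho(\mathcal A)\le2\ln(2m\mu).\tag{1}$$
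They also showed that a polytope approximating a ball of dimension $O(\ln m)$ has a gap of order $\ln m$.

One example does not tell us whether (1) can be improved for other constraints, or after adding redundant ones. For some systems it can: a single ellipsoid has gap 1. That ellipsoid, however, has full rank. In this note we study how small the gap can be when the ranks are limited, that is, we study
$$\rho_*(n,\mu)=\inf\{\rho(\mathcal A)\mid\mathcal A\text{ is a system of rank }\mu\text{ in }\mathbf R^n\}.$$
The number of constraints is arbitrary here.

For $n\ge3$ put $\ln_1n=\ln n$ and $\ln_{t+1}n=\max[1,\ln(\ln_tn)]$. Let $\log^*n$ be the first $t$ with $\ln_tn=1$. We prove that for all integers $t\ge2$ and all $\delta\in(0,1)$,
$$\mu^{t-1}\le n^{1-\delta}\quad\Rightarrow\quad\rho_*(n,\mu)\ge c(\delta)\frac{\ln n}{\ln_tn},\tag{2}$$
$$\mu^{t}\ge n\quad\Rightarrow\quad\rho_*(n,\mu)\le C\frac{\ln n}{\ln_tn},\tag{3}$$
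with positive constants independent of $t$. Thus the best possible gap is of order $\ln n/\ln\ln n$ for ranks $n^{0.9}$ and for ranks $n^{0.5}$, and of order $\ln n/\ln\ln\ln n$ for ranks $n^{0.49}$. Its order changes again at each of the exponents $1/3,1/4,\dots$

The closest earlier results are the following.

A) Logarithmic upper bounds persist when one constraint is indefinite (Ben-Tal, Nemirovski and Roos [3]; He, Luo, Nie and Zhang [4]).

B) The cube, given by $A_i=e_ie_i^T$, has a gap of order $\ln n$ (Alon, Makarychev, Makarychev and Naor [1]). For $A\succeq0$ the ratio over the cube is at most $\pi/2$ (Nesterov [13]), so indefinite objectives are indispensable in (2).

C) The local theory of normed spaces gives some information on arbitrary systems.

C.1) Dvoretzky's theorem, combined with (7) below, yields $\rho_*(n,\mu)\ge c\,\mu^{-1}\ln n$. We regard this as folklore. It settles the case of bounded rank, but is void once $\mu\ge\ln n$. We know of no better earlier bound valid for all systems of rank $\mu$.

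C.2) Milman and Pisier [10] related extension of Hilbert space valued operators to Gaussian averages of the norm. In our terms, such arguments determine the gap up to a power of $\ln n$; see item $2^0$.a) below. This loss exceeds the quantity we want to estimate, so it can serve only as a starting point.

The proof of (2) begins with about $n/\mu$ vectors of norm at least 1 whose random signed sums have polylogarithmic norm $w$. If the gap is at most $\ln n$, we merge these vectors in groups of about $\mu$ and obtain a new family with $w$ replaced by $O(\ln w)$. Each merger costs one factor $\mu$ and gains one logarithm.

Section 2 contains the proof of (2). In Sect. 3 we construct systems satisfying (3). Section 4 combines the two bounds and states their limits.

## 2. Main result

**Proposition 1.** *For every $\delta\in(0,1)$ there is $c(\delta)>0$ such that the following holds. If $n\ge3$, $t\ge2$ and $\mu^{t-1}\le n^{1-\delta}$, then every system $\mathcal A$ of rank $\mu$ in $\mathbf R^n$ satisfies*
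$$\rho(\mathcal A)\ge c(\delta)\frac{\ln n}{\ln_tn}.$$

**Corollary 1.** *If $\mu\le n^{(1-\delta)/\log^*n}$, then every system of rank $\mu$ in $\mathbf R^n$ satisfies*
$$c(\delta)\ln n\le\rho(\mathcal A)\le2\ln(2m\mu).$$
*In particular, when $m$ is polynomial in $n$, (1) is sharp in order for each such system.*

*Proposition ⇒ Corollary:* Take $t=\log^*n$ and use (1). □

**Notation.** We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector and $\xi$ for a vector of independent random signs. Put
$$\|x\|=\max_i(x^TA_ix)^{1/2},$$
and let $\|\cdot\|_*$ be the dual norm, with unit ball $K^\circ$. For a matrix $Z$ with columns $z_j\in\mathbf R^n$, set
$$\nu(Z)=\max_i\big(\mathrm{Tr}(Z^TA_iZ)\big)^{1/2},\qquad\beta(Z)=\mathcal E\|Z\xi\|,\qquad\gamma(Z)=\mathcal E\|Zg\|.$$
The submatrix with column set $I$ is $Z_I$. None of the three quantities increases when columns are deleted or multiplied by numbers from $[0,1]$.

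**Tools.** We use freely symmetrization, the contraction principle (including its form for Lipschitz maps), Kahane's inequality, Gaussian concentration and the Gaussian Poincaré inequality; see [7]. For matrices with $r$ columns, $c\beta\le\gamma\le C\sqrt{\ln(2r)}\,\beta$.

If $q\ge0$ and $\mathcal Eq^2\le3(\mathcal Eq)^2$, the Paley–Zygmund and Hölder inequalities give
$$\mathrm{Prob}\{q\ge\tfrac12\mathcal Eq\}\ge\tfrac1{12},\qquad\mathcal E\sqrt q\ge\sqrt{\mathcal Eq/3}.\tag{4}$$
This applies to positive semidefinite quadratic forms of $g$, of $\xi$, or of a uniform point on a sphere. In particular, $\nu\le2\beta$.

We also need the following theorems, in which $c,C>0$ are absolute constants.

**F1** (Pisier; see [16]). If $N$ is a norm on $\mathbf R^n$, a measurable map $\phi:\mathbf R^n\to\mathbf R^n$ satisfies $N(\phi)\le1$, and $S=\mathcal E\,\phi(g)g^T$, then $\mathcal EN(Sg)\le C\ln(n+1)$.

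**F2** (low $M^*$ estimate; see [16]). For a norm $N$ on $\mathbf R^k$, there is a subspace of dimension at least $k/2$ on which the dual norm of $N$ is at least $c\sqrt k\,|y|/\mathcal EN(g)$.

**F3** (Dvoretzky–Milman; see [16]). If a seminorm $N\le|\cdot|$ on $\mathbf R^k$ has $\mathcal EN(g)\ge a\sqrt k>0$, then $N(y)\ge ca|y|$ on a subspace of dimension at least $ca^2k$.

**F4** (Bednorz and Latała [2]). Let $T\subset\mathbf R^r$ be bounded and $b=\mathcal E\sup_{u\in T}u^T\xi$. Then $T\subset T_1+T_2$, where $\sum_j|u_j|\le Cb$ on $T_1$ and $\mathcal E\sup_{u\in T_2}u^Tg\le Cb$.

**F5** (Royen [17]). For closed convex sets $U,V$ symmetric about the origin, $\mathrm{Prob}\{g\in U\cap V\}\ge\mathrm{Prob}\{g\in U\}\,\mathrm{Prob}\{g\in V\}$.

**F6** (Paouris and Valettas [15]). If $h$ is convex, $\mathrm{Var}\,h(g)\le v$ and $s>\sqrt v>0$, then $\mathrm{Prob}\{h(g)<\mathcal Eh(g)-s\}\le\exp\{-cs^2/v\}$.

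**F7** (Nelson [11]). For $0<\kappa<1$, the operator $h\mapsto h_\kappa$, where $h_\kappa(y)=\mathcal Eh(\kappa y+\sqrt{1-\kappa^2}\,g)$, is a contraction from $L_{1+\kappa^2}$ to $L_2$ of the Gaussian measure.

**F8** (see [8]). If $\Gamma$ is a standard Gaussian $r\times k$ matrix and $T\subset\mathbf R^r$ is bounded, then
$$\mathcal E\sup_{u\in T}\big|\,|\Gamma^Tu|-\sqrt k\,|u|\,\big|\le C\,\mathcal E\sup_{u\in T}|u^Tg|.$$

*Proof of Proposition.* Write $\rho=\rho(\mathcal A)$ and
$$L=\ln n,\qquad\eta=\delta/10.\tag{5}$$
In this proof $c,C$ are positive constants depending at most on $\delta$. Since $\rho\ge1$, we may take $n$ large in terms of $\delta$. We may also assume
$$\rho\le L,\qquad t\le\log^*n.\tag{6}$$
Indeed, if $\rho>L$ there is nothing to prove, and a larger $t$ can be replaced by $\log^*n$.

$1^0$. *Two observations.*

$1^0$.a) If $W$ is an $n\times k$ matrix and $\tau>0$, then
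$$\|Wy\|\ge\tau|y|\quad\forall y\in\mathbf R^k\qquad\Rightarrow\qquad\rho\ge\frac{k\tau^2}{\nu(W)^2}.\tag{7}$$
To see this, let $W^+$ be a left inverse of $W$, let $P$ be the orthoprojector onto the orthogonal complement of the range of $W$, and take $A=(W^+)^TW^+-\omega P$. The matrix $WW^T/\nu(W)^2$ is feasible for (SDP), with value $k/\nu(W)^2$. As $\omega\to\infty$, compactness shows that $\mathrm{Opt(P)}$ tends to $\max\{|y|^2\mid\|Wy\|\le1\}\le\tau^{-2}$.

$1^0$.b) Call $Z$ an *$(r,w)$-family* if it has at least $r$ and at most $n$ columns, $\|z_j\|\ge1$ for all $j$, and $\beta(Z)\le w$.

Suppose that a random matrix $Z$ with $r\le n$ columns satisfies $\mathrm{Prob}\{\|z_j\|\ge a\}\ge1/12$ for each $j$, and $\mathcal E\beta(Z)\le b$. Then an $(r/24,\,48b/a)$-family exists. Indeed, with probability at least $1/24$ there are at least $r/24$ columns of norm at least $a$, whereas $\mathrm{Prob}\{\beta(Z)>48b\}\le1/48$. In a suitable realization, keep these columns and divide them by $a$.

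$2^0$. *There is an $(n/(\mu L^7),\,L^3)$-family.*

A linear change of variables affects neither the gap nor the ranks. So we may assume that the identity matrix $I_n$ maximizes $\ln\det X$ over the feasible set of (SDP). Feasibility and the optimality conditions give
$$\mathrm{Tr}A_i\le1,\qquad I_n=\sum_i\omega_iA_i,\qquad\omega_i\ge0,\qquad\sum_i\omega_i=n.\tag{8}$$

$2^0$.a) In the spirit of [10], we first show that
$$\mathcal E\|g\|\le C\sqrt\rho\,L^2.\tag{9}$$
Let $\phi(x)\in K^\circ$ be a measurable choice with $\phi(x)^Tx=\|x\|$, and let $s_1\ge s_2\ge\dots$ be the singular values of $S=\mathcal E\,\phi(g)g^T$. Since $\sum_ks_k\ge\mathrm{Tr}S=\mathcal E\|g\|$, some $k$ satisfies $ks_k\ge\mathcal E\|g\|/(1+L)$.

Let $P$ be the orthoprojector onto the span $H$ of the first $k$ left singular vectors. By contraction and F1,
$$s_k\,\mathcal E\|Pg\|_*\le\mathcal E\|Sg\|_*\le CL.$$
Apply F2 to the restriction of $\|\cdot\|_*$ to $H$, whose dual norm is at most $\|\cdot\|$. We get a subspace of dimension at least $k/2$ on which $\|y\|\ge c\sqrt k\,s_k|y|/L$. An orthonormal basis $W$ of this subspace has $\nu(W)\le1$ by (8). Hence (7) gives $\rho\ge c(ks_k/L)^2$, which proves (9).

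$2^0$.b) We choose mutually orthogonal subspaces $H_1,\dots,H_r$, $r=\lceil n/(2\mu)\rceil$, of dimension at most $\mu$. At step $j$, let $P$ be the orthoprojector onto the orthogonal complement of $H_1+\dots+H_{j-1}$. Then $\mathrm{Tr}P\ge n/2$, so by (8) some $i$ has $\mathrm{Tr}(PA_iP)\ge1/2$. Let $H_j$ be the range of $PA_iP$.

Let $z_j$ be the projection of $g$ onto $H_j$. Then $\|z_j\|^2\ge g^TPA_iPg$, so (4) yields $\mathrm{Prob}\{\|z_j\|\ge1/2\}\ge1/12$. The sum $\sum_j\xi_jz_j$ is distributed as an orthogonal projection of $g$. By (6) and (9), therefore, $\mathcal E\beta(Z)\le\mathcal E\|g\|\le CL^{5/2}$. Now $1^0$.b) gives the required family.

$3^0$. *Stable families.*

The pigeonhole device used here goes back to James [5] and to Maurey and Pisier [9]. A matrix $Z$ with $r$ columns is *$\lambda$-stable* if
$$\beta(Z_I)\ge\tfrac12\beta(Z)\quad\text{and}\quad\nu(Z_I)\ge\tfrac12\nu(Z)\tag{10}$$
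whenever $|I|\ge e^{-\lambda}r$.

$3^0$.a) *Every $(r,w)$-family with $w\ge3$ contains a $\lambda$-stable $(re^{-4\lambda\ln w},w)$-family.* As long as the current family is unstable, pass to a subset violating (10). Each step at least halves the product $\beta\nu$, which stays in $[1,2w^2]$. So there are at most $\log_2(2w^2)\le4\ln w$ steps.

From here to the end of $6^0$, $Z$ is a $\lambda$-stable family with exactly $r$ columns. We write $\beta=\beta(Z)\ge1$ and $\nu=\nu(Z)\ge1$, and assume
$$n^\eta\le r\le n,\qquad\beta\le L^3,\qquad\sqrt L\le\lambda\le\eta L/2.\tag{11}$$

$3^0$.b) *Let $J$ be a set of at least $r/2$ indices, and put each of them into $I$ independently with probability $p\ge4e^{-\lambda}$. Then (10) holds with probability at least $3/4$.* This follows from Chebyshev's inequality, since $\mathcal E|I|\ge2e^{-\lambda}r\ge16$.

$4^0$. *Under (11),*
$$\rho\ge c\lambda.\tag{12}$$

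Let $k=\lfloor\lambda\rfloor$, let $\Xi$ be an $r\times k$ matrix of independent signs, and let $W=Z\Xi$ have columns $w_l$. For fixed $y\in\{\pm1\}^k$, the entries of $\Xi y$ are independent and symmetric. Each has modulus $k$ with probability $2^{1-k}\ge4e^{-\lambda}$. Conditioning on the moduli and using contraction and $3^0$.b), we get $\mathcal E\|Wy\|\ge k\beta/4$. Thus $\mathcal E\beta(W)\ge k\beta/4$.

By Kahane's inequality, $R=(\sum_l\|w_l\|^2)^{1/2}$ has $\mathcal ER\le C\sqrt k\,\beta$. So some realization satisfies $\beta(W)>c\sqrt k\,R$. For this realization $R>0$ and
$$\gamma(W)\ge c\sqrt k\,R,\qquad\|Wy\|\le R|y|,\qquad\nu(W)\le R.$$
By F3, $\|Wy\|\ge cR|y|$ on a subspace of dimension at least $ck$. Applying (7) to the restriction of $W$ to this subspace proves (12).

$5^0$. *If, in addition, $r\ge\mu n^\eta$, then*
$$\rho\ge c\lambda\,\beta^2/\nu^2.\tag{13}$$

We shall use a random subspace of dimension much larger than $\mu$. Constraints of rank $\mu$ cannot adapt to such a subspace. To bound the norm from below on all of it, however, we need a very strong small ball estimate.

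$5^0$.a) A standard normal variable exceeds $\sqrt\lambda$ in modulus with probability at least $4e^{-\lambda}$. Conditioning on the moduli as in $4^0$, we obtain
$$\gamma(Z_J)\ge\tfrac14\sqrt\lambda\,\beta\qquad\text{whenever }|J|\ge r/2.\tag{14}$$

$5^0$.b) Apply F4 to $T=Z^TK^\circ$, and discard the points of $T_1$ which are not in $T-T_2$. The seminorms $\Phi_l(y)=\sup_{u\in T_l}|u^Ty|$, $l=1,2$, satisfy, with $b=C\beta$,
$$\big|\,\|Zy\|-\Phi_1(y)\big|\le\Phi_2(y),\qquad\Phi_1(y)\le b\max_j|y_j|,\qquad\mathcal E\Phi_2(g)\le b.\tag{15}$$
For the last bound, note that $0\in T$, so $T_2$ contains a point $u_0$ with $|u_0|\le C\beta$. Then $\mathcal E\Phi_2(g)\le|u_0|+2\mathcal E\sup_{u\in T_2}u^Tg$.

$5^0$.c) Next we balance the partial derivatives of $\Phi_1$. For $a\in[2/r,1]^r$ let
$$e_j(a)=\mathcal E\,\big|(\partial_j\Phi_1)(\mathrm{Diag}(a)g)\big|.$$
By (15), $\sum_j|\partial_j\Phi_1|\le b$ almost everywhere, so $\sum_je_j(a)\le b$. The $e_j$ are continuous, because the density of $\mathrm{Diag}(a)g$ depends continuously on $a$ in $L_1$. The map
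$$a\mapsto\Big(\frac{2b/r}{\max[2b/r,\ e_j(a)]}\Big)_{j=1}^r$$
sends the box $[2/r,1]^r$ into itself, so by Brouwer's theorem it has a fixed point $a$. At this point $a_je_j(a)\le2b/r$ for all $j$, and $a_j=1$ for at least $r/2$ indices.

Put $D=\mathrm{Diag}(a)$, $h(y)=\Phi_1(Dy)$ and $\ell=\mathcal Eh(g)$. By (14), (15) and contraction, for large $n$,
$$|\partial_jh|\le b,\qquad\mathcal E|\partial_jh(g)|\le\frac{2b}r,\qquad\ell\ge\tfrac14\sqrt\lambda\,\beta-b\ge\tfrac15\sqrt\lambda\,\beta\ge b.\tag{16}$$

$5^0$.d) We now apply the smoothing argument of Paouris, Tikhomirov and Valettas [14]. Let $\kappa^2=\eta/4$. The function $h_\kappa$ from F7 is convex and has mean $\ell$, and $\partial_jh_\kappa=\kappa(\partial_jh)_\kappa$. By the Poincaré inequality, F7 and (16),
$$\mathrm{Var}\,h_\kappa(g)\le\sum_j\big(\mathcal E|\partial_jh(g)|^{1+\kappa^2}\big)^{2/(1+\kappa^2)}\le4b^2r^{2\kappa^2-1}\le\frac{4\ell^2}{\mu n^{\eta/2}}.$$
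Since $h$ is a seminorm, $h_\kappa(y)\le\kappa h(y)+(1-\kappa^2/2)\ell$. So $h(y)\le\kappa\ell/4$ implies $h_\kappa(y)\le\ell-\kappa^2\ell/4$, and F6 gives
$$\mathrm{Prob}\{h(g)\le\kappa\ell/4\}\le\exp\{-c\mu n^{\eta/2}\}.$$

Let $\tau=\kappa\sqrt\lambda\,\beta/40$, so that $\tau\le\kappa\ell/8$. For large $n$ we have $\tau\ge\max[1,2b]$, whence $\mathrm{Prob}\{\Phi_2(Dg)\le\tau\}\ge1/2$. By (15), the inequalities $\|ZDg\|\le\tau$ and $\Phi_2(Dg)\le\tau$ together imply $h(g)\le\kappa\ell/4$. Therefore F5 yields
$$\mathrm{Prob}\{\|ZDg\|\le\tau\}\le2\exp\{-c\mu n^{\eta/2}\}.\tag{17}$$

$5^0$.e) Let $k=\lceil\mu n^{\eta/4}\rceil\le n$ and $W=ZD\Gamma$, where $\Gamma$ is a standard Gaussian $r\times k$ matrix. Note that $\gamma(ZD)\le C\sqrt L\,\beta\le L^4$.

With probability at least $0.9$, the norms of the columns of $W$ sum to at most $10kL^4$, and then $\|Wy\|\le10kL^4|y|$ for all $y$. The unit sphere of $\mathbf R^k$ has a $(20kL^4)^{-1}$-net with at most $\exp\{CkL\}$ points. Since $kL=o(\mu n^{\eta/2})$, (17) shows that with probability at least $0.9$ we have $\|Wy\|>\tau$ on the whole net. On both events,
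$$\|Wy\|\ge\tfrac12\tau|y|\qquad\forall y\in\mathbf R^k.$$

By F8, with probability at least $0.9$,
$$|W^Tf|\le\sqrt k\,|DZ^Tf|+CL^4\qquad\forall f\in K^\circ.$$
Each $A_i$ can be written as $\sum_{l=1}^\mu f_lf_l^T$, and then all $f_l$ belong to $K^\circ$. Hence
$$\mathrm{Tr}(W^TA_iW)=\sum_{l=1}^\mu|W^Tf_l|^2\le2k\nu^2+C\mu L^8\le3k\nu^2.$$
For a realization in all three events, (7) gives $\rho\ge\tau^2/(12\nu^2)$. This is (13).

$6^0$. *Under (11), there is an $(r/(\mu L^7),\,C\beta/\nu)$-family.*

$6^0$.a) We claim that every set $J$ of at least $r/2$ indices contains a set $Q$ with
$$|Q|\le C\mu L^6,\qquad\nu(Z_Q)^2\ge\nu^2/8.\tag{18}$$
Choose $I\subset J$ at random as in $3^0$.b), with $p=4e^{-\lambda}$. For a number $\sigma>0$ to be specified, let $\psi(s)=\min[s^2,\sigma^2]$ and
$$\Delta=\sup_{f\in K^\circ}\Big[\sum_{j\in I}\psi(f^Tz_j)-p\sum_{j\in J}\psi(f^Tz_j)\Big]\ge0.$$
The function $\psi$ is $2\sigma$-Lipschitz and vanishes at 0. Symmetrization and contraction thus give $\mathcal E\Delta\le4\sigma\beta$. So we can fix $I$ satisfying both (10) and $\Delta\le8\sigma\beta$.

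By (10), some constraint $A_i=B^TB$, with $B$ of size $\mu\times n$, has $\sum_{j\in I}|Bz_j|^2\ge\nu^2/4$. Let $\theta$ be uniform on the unit sphere of $\mathbf R^\mu$. Then $B^T\theta\in K^\circ$, and by (4), for all $v\in\mathbf R^\mu$,
$$\tfrac1{24}\min[|v|^2,\mu\sigma^2]\le\mu\,\mathcal E\psi(\theta^Tv)\le|v|^2.$$
Substituting $f=B^T\theta$ in the definition of $\Delta$ and averaging, we get
$$\tfrac1{24}\sum_{j\in I}\min[|Bz_j|^2,\mu\sigma^2]\le p\nu^2+8\mu\sigma\beta.$$
Take $\sigma=10^{-4}\nu^2/(\mu\beta)$. For large $n$ it follows that
$$\sum_{j\in I}\min[|Bz_j|^2,\mu\sigma^2]\le\nu^2/8.$$
Consequently $Q=\{j\in I\mid|Bz_j|^2>\mu\sigma^2\}$ satisfies $\sum_{j\in Q}|Bz_j|^2\ge\nu^2/8$. Moreover, $|Q|\le\nu^2/(8\mu\sigma^2)\le C\mu\beta^2$. This proves (18).

$6^0$.b) Remove sets satisfying (18) one after another until fewer than $r/2$ indices remain. This produces at least $cr/(\mu L^6)$ disjoint sets $Q_l$. Let $Z'$ have the random columns $z'_l=\sum_{j\in Q_l}\xi_jz_j$. By (4) and (18), $\mathrm{Prob}\{\|z'_l\|\ge\nu/4\}\ge1/12$. Also $\mathcal E\beta(Z')=\beta(Z_{\cup_lQ_l})\le\beta$. Now apply $1^0$.b).

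$7^0$. *Iteration.*

Suppose we have an $(r,w)$-family with $3\le w\le L^3$ and $r\ge\mu n^{3\eta}$. Put $u=\ln w$, and apply $3^0$.a) with $\lambda=\eta L/(2u^2)$. The resulting stable family has at least $rn^{-2\eta/u}\ge\mu n^\eta$ columns and satisfies (11). By (13) and (6), its parameters obey $\beta/\nu\le C\sqrt{L/\lambda}\le Cu$. Hence $6^0$ gives the transition
$$(r,w)\ \longrightarrow\ \Big(\frac{r\,n^{-2\eta/\ln w}}{\mu L^7},\ K\ln w\Big),\tag{19}$$
where $K\ge1$ depends only on $\delta$.

Choose $K'\ge3K$ with $K(1+\ln K')\le K'$. Let $w_1=L^3$ and $w_s=K'\ln_sn$ for $s\ge2$. For large $n$,
$$3\le w_s\le L^3,\qquad K\ln w_s\le w_{s+1},\qquad\ln_{s+1}n\le\ln w_s\le C\ln_{s+1}n.$$
Since $t\le\log^*n$,
$$\sum_{s=1}^{t-1}\frac1{\ln w_s}\le\sum_{s=2}^{\log^*n}\frac1{\ln_sn}\le1+1+e^{-1}+e^{-e}+\dots<3.$$
For $1\le s\le t-1$ define
$$r_s=n^{1-2\eta\sum_{j<s}1/\ln w_j}\,(\mu L^7)^{-s}.$$
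As $L^{7t}\le n^\eta$ for large $n$, and $\mu^{t-1}\le n^{1-10\eta}$ by (5), we have
$$r_s\ge n^{1-7\eta}\mu^{-s}\ge n^{3\eta}\mu^{t-1-s}.$$
Item $2^0$ provides an $(r_1,w_1)$-family. For $s\le t-2$, (19) turns an $(r_s,w_s)$-family into an $(r_{s+1},w_{s+1})$-family. We arrive at an $(n^{3\eta},w_{t-1})$-family.

Finally, apply $3^0$.a) with $\lambda=\eta L/(2\ln w_{t-1})$. The stable family obtained has at least $n^\eta$ columns and satisfies (11). By (12), $\rho\ge c\lambda\ge cL/\ln_tn$. □

## 3. Sharpness of (2)

**Proposition 2.** *If $n\ge3$, $t\ge2$ and $\mu^t\ge n$, there is a system $\mathcal A$ of rank $\mu$ in $\mathbf R^n$ with*
$$\rho(\mathcal A)\le C\frac{\ln n}{\ln_tn},$$
*where $C$ is an absolute constant.*

*Proof.* We use the familiar bound given by Gaussian rounding:
$$\rho(\mathcal A)\le\sup\{\mathcal E\|Zg\|^2\mid\nu(Z)\le1\}.\tag{20}$$
It holds because a feasible $X=ZZ^T$ has $\mathrm{Tr}(AX)=\mathcal E\,(Zg)^TA(Zg)\le\mathrm{Opt(P)}\,\mathcal E\|Zg\|^2$. The right hand side of (20) does not increase when the system is restricted to a subspace. So it suffices to bound it for a system in dimension at least $n$.

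Write $L=\ln n$. If $\ln_tn$ is below a large absolute constant, the cube proves the claim by (1). We assume the opposite. Then $n$ is large and $t<\log^*n\le\ln L$. We may also take $\mu=\lceil n^{1/t}\rceil$, so that $\Lambda=\ln\mu$ satisfies $L\le t\Lambda\le2L$.

$1^0$. *Parameters.* Put
$$a_1=\Lambda,\qquad a_s=\tfrac12\ln_sn\ \ (2\le s\le t),\qquad p_s=2\Lambda/a_s,$$
$$k=\lceil\mu^{1/a_t}\rceil,\qquad d=\lfloor\mu/k\rfloor,\qquad M=(2k)^t.$$
Then $4a_se^{a_s}\le a_{s-1}$ for $2\le s\le t$. For $s=2$ this follows from $2\sqrt L\ln L\le L/\ln L\le\Lambda$. For $s>2$ it reads $2\sqrt x\ln x\le x/2$, where $x=\ln_{s-1}n$ is large. Hence $2=p_1<\dots<p_t$ and
$$d^{2/p_s}p_{s-1}\le e^{a_s}p_{s-1}\le p_s/4\qquad(2\le s\le t).\tag{21}$$
For $s<t$ we have $a_s\ge a_t^2$, so $k^{2/p_s}\ge e^{a_s/a_t}\ge e^{\sqrt{a_s}}\ge a_s$. Therefore
$$\sqrt{2\ln d}\;k^{-1/p_s}\le\sqrt{p_s}\qquad(1\le s<t).\tag{22}$$
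Finally,
$$dk\le\mu,\qquad Md^t\ge\mu^t\ge n,\qquad p_t+\ln M+1\le CL/a_t.\tag{23}$$

$2^0$. *The system.* Split the coordinates of $\mathbf R^{Md^t}$ into $M$ blocks of level $t$. Split each block of level $s\ge2$ into $d$ equal blocks of level $s-1$, its *children*. A block of level 1 then has $d$ coordinates. On a block $U$ of level $s$ define
$$N_1(x_U)=|x_U|,\qquad N_s(x_U)=\Big(\sum_{V\text{ child of }U}N_{s-1}(x_V)^{p_s}\Big)^{1/p_s}\quad(s\ge2).$$
Let $N(x)$ be the maximum of $N_t(x_U)$ over the blocks of level $t$. Note that $N_s(x_U)\le N(x)$ for blocks of every level.

Let $\mathcal C$ be the compact set of all $G\succeq0$ of rank at most $\mu$ such that $x^TGx\le N(x)^2$ for all $x$. The function $\max_{G\in\mathcal C}\mathrm{Tr}(GX)$ is positive on the compact set $\{X\succeq0\mid\mathrm{Tr}X=1\}$. So a sufficiently fine finite net $\mathcal A\subset\mathcal C$ satisfies
$$\max_i\mathrm{Tr}(A_iX)\ge\tfrac12\max_{G\in\mathcal C}\mathrm{Tr}(GX)\qquad\forall X\succeq0.$$
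This $\mathcal A$ is a system of rank $\mu$, and $\|\cdot\|\le N$. By (20) and (23), it remains to prove that
$$\mathrm{Tr}(Z^TGZ)\le1\quad\forall G\in\mathcal C\tag{24}$$
implies $\mathcal EN(Zg)^2\le C(p_t+\ln M+1)$.

$3^0$. *Two standard properties of mixed norms.* For a matrix $Y$ whose rows are indexed by a block of level $s$, let $\pi_s(Y)$ be the $N_s$-norm of the vector of Euclidean lengths of its rows. We write $|Y|_F$ for the Frobenius norm.

$3^0$.a) All exponents are at least 2, so $N_s(x)^2$ is a mixed norm of the vector $(x_j^2)_j$. By duality it is a maximum of nonnegative linear combinations of the $x_j^2$. Hence for every $Y$ there is a diagonal matrix $\Omega$ with
$$|\Omega x|\le N_s(x)\quad\forall x,\qquad|\Omega Y|_F=\pi_s(Y).$$

$3^0$.b) All exponents in $N_s$ are at most $p=p_s$. Minkowski's inequality, applied level by level, gives
$$\Big(\sum_jN_s(y_j)^p\Big)^{1/p}\le N_s\Big(\big(\textstyle\sum_j|y_j|^p\big)^{1/p}\Big),$$
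where the moduli and powers on the right are coordinatewise. The same holds with expectations in place of sums. For $Y$ with columns $y_j$, we conclude that
$$\Big(\sum_jN_s(y_j)^{p_s}\Big)^{1/p_s}\le\pi_s(Y),\qquad\mathcal EN_s(Yg)\le\sqrt{p_s}\,\pi_s(Y).\tag{25}$$

$4^0$. *Induction over the levels.* Let $Z$ satisfy (24). Adding zero columns, we may assume that it has at least $k$ columns. Denote by $Z^U$ the submatrix with rows in $U$. We show that for every block $U$ of level $s$,
$$\mathcal EN_s(Z^Ug)\le3\sqrt{p_s}.\tag{26}$$
For $s=1$ the form $|x_U|^2$ belongs to $\mathcal C$, so the left hand side is at most 1.

Let $s\ge2$. For each child $V$ of $U$ choose orthonormal vectors $v_1,\dots,v_k$ greedily: $v_j$ maximizes $N_{s-1}(Z^Vv)$ over unit vectors $v$ orthogonal to the preceding ones. Let $P_V$ be the orthoprojector onto their span, and put
$$Y^V=Z^VP_V,\qquad R^V=Z^V-Y^V.$$
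Stacking these matrices over the children, we write $Z^U=Y+R$.

$4^0$.a) The part $Y$ is controlled by a single member of $\mathcal C$. Take $\Omega$ for $Y$ as in $3^0$.a), with diagonal blocks $\Omega_V$. Let $Q_V$ be the orthoprojector onto the range of $\Omega_VY^V$; its rank is at most $k$. The form $\sum_V|Q_V\Omega_Vx_V|^2$ has rank at most $dk\le\mu$ and is bounded by $N(x)^2$. By (24),
$$1\ge\sum_V|Q_V\Omega_VZ^V|_F^2\ge\sum_V|Q_V\Omega_VZ^VP_V|_F^2=|\Omega Y|_F^2=\pi_s(Y)^2.$$
Thus $\mathcal EN_s(Yg)\le\sqrt{p_s}$ by (25).

$4^0$.b) The part $R$ has small fluctuations. The matrix with columns $Z^Vv_1,\dots,Z^Vv_k$ has the same row lengths as $Y^V$, and $\pi_{s-1}(Y^V)\le\pi_s(Y)\le1$. The numbers $N_{s-1}(Z^Vv_j)$ are nonincreasing in $j$, so (25) gives $N_{s-1}(Z^Vv_k)\le k^{-1/p_{s-1}}$. By the greedy choice,
$$N_{s-1}(R^Vv)\le k^{-1/p_{s-1}}|v|\qquad\forall v.$$
Also $\mathcal EN_{s-1}(R^Vg)\le\mathcal EN_{s-1}(Z^Vg)\le3\sqrt{p_{s-1}}$, by Jensen's inequality and the inductive hypothesis. Gaussian concentration and (22) now give
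$$\mathcal E\max_VN_{s-1}(R^Vg)\le3\sqrt{p_{s-1}}+\sqrt{2\ln d}\;k^{-1/p_{s-1}}\le4\sqrt{p_{s-1}}.$$
By (21), $\mathcal EN_s(Rg)\le4d^{1/p_s}\sqrt{p_{s-1}}\le2\sqrt{p_s}$. Together with $4^0$.a), this proves (26).

$5^0$. Applied to the rank one members of $\mathcal C$, (24) shows that $N(Zv)\le|v|$ for all $v$. So $N(Zg)$ is a maximum of $M$ functions of $g$, each 1-Lipschitz and with mean at most $3\sqrt{p_t}$. Consequently
$$\mathcal EN(Zg)^2\le\big(3\sqrt{p_t}+\sqrt{2\ln M}\big)^2+1,$$
which is the estimate required in $2^0$. □

## 4. Consequences

*Polynomial ranks.* Fix $\alpha\in(0,1)$, and let $\mu=\lceil n^\alpha\rceil$ and $t=\lceil1/\alpha\rceil$. Then $\mu^t\ge n$. Since $(t-1)\alpha<1$, we also have $\mu^{t-1}\le n^{1-\delta}$ for some $\delta=\delta(\alpha)>0$ and all large $n$. Both propositions apply, and
$$c(\alpha)\frac{\ln n}{\ln_{\lceil1/\alpha\rceil}n}\le\rho_*(n,\lceil n^\alpha\rceil)\le C\frac{\ln n}{\ln_{\lceil1/\alpha\rceil}n}.$$

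*The threshold for a logarithmic gap.* Fix $\delta\in(0,1)$. If $\mu\le n^{(1-\delta)/\log^*n}$, then Corollary 1 and the cube show that $\rho_*(n,\mu)$ is of order $\ln n$.

If $\mu\ge n^{(1+\delta)/\log^*n}$, apply Proposition 2 with $t=\lceil\log^*n/(1+\delta)\rceil$. As $n\to\infty$ we have $\log^*n-t\to\infty$, and hence $\ln_tn\to\infty$. So $\rho_*(n,\mu)=o(\ln n)$.

*Redundant constraints.* Proposition 1 places no restriction on $m$. Its bound therefore survives when (SDP) is strengthened by any finite collection of valid inequalities $x^TGx\le1$ with $G\succeq0$ of rank at most $\mu$.

*Limits.* The systems of Sect. 3 have very many constraints, and we do not know whether (3) can be achieved with $m$ polynomial in $n$. Our bounds also leave open the order of $\rho_*(n,\mu)$ for $\mu=n^{1-o(1)}$. For ranks just below $n^{1/t}$, and for subpolynomial ranks above the threshold, they may differ in the number of iterated logarithms.
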